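\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{float}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mre}{M^{\mathrm{re}}}
\newcommand{\Mde}{M^{\mathrm{de}}}

\title{The Price of an Election with Decoy Ballots:\\ The Devil's Wager and the Quota Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decoy ballots are meant to make vote buying expensive. We determine how expensive they can make it when the adversary can commit to any contract, including bets on the published result. There are two alternatives and $n$ risk-neutral citizens, each of whom can post a deposit of at most $L$. Holders of real ballots oppose the adversary and value their vote at $V$. We find the least expected cost of buying any such election, however real ballots are sampled, counted and reported. If there are always at least two real ballots and a unanimous sample always prevails, the adversary need pay essentially nothing for decoys, even without deposits. Nevertheless, secure systems exist. Consider all systems that use at most $m$ real ballots on average and decide a margin of $\gamma$ reliably. For small margins and large samples with $m\ll n$, the highest attainable cost of winning with probability $\rho$ is asymptotically $n\max\{0,\rho V/2-L/(\gamma m)\}$. A simple ``Quota Lottery'' attains it. Without deposits, no attack on this system is asymptotically cheaper than brute force.
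\end{abstract}

\section{Introduction}

Random sample voting entrusts a collective decision to a small group of citizens drawn by lot. A small group is cheap to bribe. \cite{chaum} therefore proposed giving the remaining citizens \textit{decoy ballots}, which look real to outsiders but are never counted. An \textit{adversary} who cannot tell the two kinds apart seems forced to pay for both, and \cite{parkes} confirm in a particular model of vote buying that decoys weaken her considerably.

\cite{gmt17} showed that a cleverer adversary may escape this cost. If she knows the number of real ballots in each district, their \textit{Devil's Menu} induces citizens to sort themselves, and the decoys are sold for next to nothing.\footnote{\cite{gmt22} develop the mechanism for markets for lemons.} They mention a random number of real ballots as a possible countermeasure. This leaves the basic question open. Is there an election system in which decoys withstand \textit{every} attack, and how much protection can they give at best?

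We answer this question for the payoffs of their model. The election authority may choose any way of sampling, any counting rule and any disclosure policy. The adversary may then commit to any mechanism. In particular, she may cast the ballots she has acquired so as to test them, and pay according to the result. She may also ask each citizen for a deposit of up to $L\geq0$. The authority faces a dilemma: real ballots must affect the winner, and their effect on the winner is what sets them apart from decoys.

There are four main results. Throughout, there are two alternatives, citizens are risk-neutral, and real voters oppose the adversary and value their vote at $V$.

First, we find the least expected cost of buying any election system (Theorem~\ref{thm:price}). The rent of a decoy voter is governed by a single likelihood ratio. A mechanism that we call the \textit{Devil's Wager} comes arbitrarily close to this cost and is solved by two rounds of strict dominance.

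Second, suppose that there are always at least two real ballots and that a unanimous sample always prevails. Then the election can be bought without deposits and with negligible payments for decoys (Theorem~\ref{thm:unanimity}). Neither randomizing the sample size nor hiding the tally prevents this.

Third, we solve the authority's problem (Theorem~\ref{thm:main}). Consider all systems for $n$ citizens that use at most $m$ real ballots on average and err with probability at most $\alpha$ when the margin in the population is at least $\gamma$. Let $m/n$, $\gamma$ and $\alpha$ tend to zero, with $m$ large relative to $\ln(1/\alpha)/\gamma^2$. The highest expected cost that such a system can impose on an adversary who wants to win with a fixed probability $\rho\in(0,1)$ is
\[
n\left(\frac{\rho V}{2}-\frac{L}{\gamma m}\right)^{+}+o(nV),
\]
where $x^+=\max\{x,0\}$. A single system, the \textit{Quota Lottery}, attains this value for all $L$. For $L=0$ the value is the cost of brute force, so decoys can be made fully effective. Once deposits exceed $\rho\gamma mV/2$ by a fixed factor, every system in the class can be bought for at most $mV$.

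Fourth, the attack need not rely on averaging over rare large payments. For anonymous and monotone systems with $O(m)$ real ballots and samples that respond to a margin of $\gamma$, deposits of order $\gamma mV$ allow a self-financing bet among the sellers. It bounds the adversary's spending in every realization (Theorem~\ref{thm:pool}).

Several ingredients come from earlier work. Screening by correlated information is due to \cite{cremer} and \cite{riordan}. Its limited-liability form, in which an extreme likelihood ratio determines the rent, is studied by \cite{demougin} and \cite{garybobo}. Theorem~\ref{thm:price} applies their logic to a signal that the adversary produces herself from other citizens' ballots, and obtains uniqueness by a device of \cite{abreu}. Outcome-contingent bribes appear in \cite{dalbo}. \cite{bprivacy} show that tally noise raises their cost when voting weights are known and votes are hidden; here it is the right to vote that is hidden. Our likelihood ratio is a one-sided relative of differential privacy \citep{dwork}.\footnote{For one-sided notions see \cite{li}, \cite{doudalis} and \cite{takagi}. The last two papers show that such notions permit some answers to be exactly correct, a feature the Quota Lottery shares.} To our knowledge, the unanimity theorem, the optimal defense and the matching bound for all election systems are new.

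Section~\ref{sec:model} sets up the model. Section~\ref{sec:wager} studies the best attack on a given system, and Section~\ref{sec:defense} the best system. Section~\ref{sec:ext} treats hard budgets and the market for lemons. Section~\ref{sec:conclusion} closes with open questions.

\section{The Model}\label{sec:model}

The citizens $N=\{1,\ldots,n\}$ decide between alternatives $0$ and $1$. Each holds one ballot. The set $R\subseteq N$ of \textit{real voters}, also called the \textit{sample}, is drawn from a distribution $\mu$. All others are \textit{decoy voters}. Each citizen learns only his own type. We write $p_i=\Pr(i\in R)$ and assume that $0<p_i<1$.

A \textit{vote profile} is a vector $a\in\{0,1,\bot\}^N$, where $\bot$ means that a ballot is not cast. After the vote, the authority publishes a \textit{record} $y$ from a finite set, with probability $F(y\mid R,a)$. Decoys do not count, so $F$ depends on $a$ only through $(a_i)_{i\in R}$. The record determines the winner $\omega(y)\in\{0,1\}$. It may consist of the winner alone, or also contain exact or noisy tallies, nationally or by district. The pair $\cE=(\mu,F)$ is an \textit{election system} and is common knowledge. It is \textit{anonymous} if $\mu$ and $F$ are invariant under permutations of the citizens.

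The adversary (she) wants alternative $1$ to win. Payoffs follow \cite{gmt17}. A citizen (he) is risk-neutral and cares only about money and the use of his own ballot. A real voter \textit{gives up his vote}, and loses $V>0$, unless he casts his ballot himself for alternative $0$. A decoy voter attaches no value to his ballot.

The adversary commits to a \textit{mechanism}, which is played after citizens have learned their types. It is any finite extensive game with perfect recall in which messages are exchanged, lotteries are drawn, ballots are irrevocably handed over or kept, and the election is held once. Ballots look alike, so $R$ enters the rules of the game only through $F$. At the end, citizen $i$ receives a net transfer $t_i$, which may depend on everything the adversary has observed, including the record. We require
\[
t_i\geq -L,
\]
where $L\geq 0$ is the largest \textit{deposit} a citizen can post. Every citizen may abstain from the mechanism, in which case he keeps his ballot and $t_i=0$. The adversary's \textit{expenditure} is $\sum_i t_i$, and her \textit{success probability} is the probability that $1$ wins. Equilibrium means Bayesian Nash equilibrium. The Devil's Menu is a mechanism with $L=0$ whose transfers ignore the record.

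The \textit{price} $P_\rho(\cE,L)$ of the election is the infimum of the numbers $c$ with the following property: for every $\varepsilon>0$, some mechanism has an equilibrium with success probability at least $\rho-\varepsilon$ and expected expenditure at most $c+\varepsilon$. This definition lets the adversary pick the equilibrium. We will see that she gains nothing from that privilege.

\section{The Devil's Wager}\label{sec:wager}

We begin with what can be learned about citizen $i$. For $S\subseteq N\setminus\{i\}$, let
\[
\Mre_i(S,y\mid a)=\frac{\mu(S\cup\{i\})\,F(y\mid S\cup\{i\},a)}{p_i},
\qquad
\Mde_i(S,y\mid a)=\frac{\mu(S)\,F(y\mid S,a)}{1-p_i}.
\]
For each profile $a$, these are the joint distributions of the other real voters and the record, given that $i$ is a real or a decoy voter. The \textit{protection level} $\lambda_i\in[0,1]$ is the largest number such that
\begin{equation}\label{eq:lambda}
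\Mde_i(S,y\mid a)\geq\lambda_i\,\Mre_i(S,y\mid a)\qquad\text{for all }S,y,a.
\end{equation}
Fix a triple $(S^i,y^i,a^i)$ at which equality holds and $\Mre_i$ is positive.

Next we describe what the adversary wants to buy. A \textit{plan} $\varphi$ assigns to each $R\subseteq N$ a lottery over pairs $(Q,b)$. Here $Q\subseteq R$ is the set of real voters who give up their votes, and $b\in\{0,1,\bot\}^Q$ says how their ballots are cast. The other real voters vote for $0$. Every equilibrium of every mechanism induces a plan, and the plan determines the success probability. With $z_i=\Pr(i\in Q\mid i\in R)$, define
\begin{equation}\label{eq:cost}
r_i=\bigl(\lambda_i z_iV-(1-\lambda_i)L\bigr)^+,
\qquad
C(\varphi)=\sum_{i\in N}\bigl[p_iz_iV+(1-p_i)r_i\bigr].
\end{equation}
We will show that $r_i$ is the rent of a decoy voter.

Write the plan as a function $(Q(R,\xi),b(R,\xi))$ of $R$ and an independent finite lottery $\xi$. For $\eta\in(0,1/2)$, the \textit{Devil's Wager} for $\varphi$ has two steps.

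\begin{enumerate}
\item Each citizen abstains or participates. A participant makes two separate choices: he declares himself ``real'' or ``decoy,'' and he accepts or declines a wager. Accepting costs him $L$. Let $\hat R$ be the set of participants who declare ``real.''

\item The adversary draws one of three modes.
\begin{itemize}
\item \textit{Survey}, with probability $\eta$. She buys the ballot of each participant who declared ``decoy'' for $V/2$, and discards it.
\item \textit{Test}, with probability $\eta$. She buys every participant's ballot for $2V$, draws $j\in N$ uniformly, and casts these ballots according to $a^j$. If $j$ accepted the wager, $\hat R\setminus\{j\}=S^j$ and the record is $y^j$, then $j$ receives a prize $W_j$.
\item \textit{Purchase}, with probability $1-2\eta$. She draws $\xi$. Each citizen $i$ who accepted the wager and belongs to $Q(\hat R\cup\{i\},\xi)$ hands over his ballot without further payment. She casts it as $b_i(\hat R\cup\{i\},\xi)$.
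\end{itemize}
\end{enumerate}
The prizes are defined by
\begin{equation}\label{eq:prize}
\frac{\eta}{n}\,\Mre_i(S^i,y^i\mid a^i)\,W_i=X_i,
\qquad\text{where }X_i=(1-2\eta)z_iV+L+\eta V.
\end{equation}
A citizen who keeps his ballot receives a transfer that does not depend on the record, so he votes for $0$ if he is a real voter. We may therefore treat the mechanism as a simultaneous-move game in the choices of Step~1. Table~\ref{tab:wager} shows what the wager is worth when all other citizens participate and declare truthfully.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c|c|}
 & expected prize & deposit & expected loss of vote & net gain\\ \hline
real voter & $X_i$ & $L$ & $(1-2\eta)z_iV$ & $\eta V$\\ \hline
decoy voter & $\lambda_iX_i$ & $L$ & $0$ & $\lambda_iX_i-L$\\ \hline
\end{tabular}
\caption{Effect of accepting the wager on the payoff of citizen $i$.}
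\label{tab:wager}
\end{table}

\subsection{The price of an election}

\begin{theorem}[The price of an election]\label{thm:price}
Let $\cE$ be any election system and let $L\geq0$.
\begin{enumerate}
\item[(i)] If an equilibrium of some mechanism induces the plan $\varphi$, its expected expenditure is at least $C(\varphi)$.
\item[(ii)] In the Devil's Wager for $\varphi$, delete the strictly dominated choices of each type in two rounds. Every surviving strategy profile, and hence every equilibrium, carries out $\varphi$ in the purchase mode and has expected expenditure at most $C(\varphi)+4\eta nV$.
\end{enumerate}
Consequently, $P_\rho(\cE,L)$ is the minimum of $C(\varphi)$ over all plans with success probability at least $\rho$, and is infinite if there is no such plan.
\end{theorem}

\begin{proof}
(i) Fix an equilibrium in behavior strategies and a citizen $i$. Let $x$ be a terminal history, with vote profile $a(x)$ and record $y(x)$. For $S\subseteq N\setminus\{i\}$, suppose that the members of $S\cup\{i\}$ use their real-voter strategies and all others their decoy-voter strategies. Let $\psi_S(x)$ be the product of the probabilities of all moves along $x$, except for the draw of the record. Then
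\[
\E[t_i+L\mid i\in R]=\sum_{S,x}\Mre_i\bigl(S,y(x)\mid a(x)\bigr)\,\psi_S(x)\,\bigl(t_i(x)+L\bigr).
\]
This is at least $z_iV+L$, because a real voter can abstain. If $i$ is a decoy voter and uses his real-voter strategy, the expectation of $t_i+L$ is the same sum with $\Mde_i$ in place of $\Mre_i$. All terms are nonnegative. By~\eqref{eq:lambda}, this deviation thus gives him at least $\lambda_i(z_iV+L)-L$. He can also abstain, so $\E[t_i\mid i\notin R]\geq r_i$. Averaging over his two types and summing over $i$ proves (i).

(ii) A citizen who participates, declares truthfully and declines the wager obtains at least $\eta V$, whatever the others do. Abstention is therefore strictly dominated. His declaration affects his own payoff only in the survey mode, since the rules of the other modes apply to him only through $\hat R\setminus\{i\}$. For either type, a truthful declaration yields $\eta V/2$ more than a false one. After the first round, everybody participates and $\hat R=R$.

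Citizen $i$ now wins his wager with probability $(\eta/n)\Mre_i(S^i,y^i\mid a^i)$ if he is a real voter, and with $\lambda_i$ times this probability if he is a decoy voter. This gives Table~\ref{tab:wager}, regardless of who else accepts. After the second round, all real voters accept, and the purchase mode carries out $\varphi$.

The expected net payment under the wager is $X_i-L\leq z_iV+\eta V$ to a real voter. To a decoy voter it is at most $(\lambda_iX_i-L)^+\leq r_i+\eta V$, whichever choice he makes. The ballots bought in the survey and test modes cost at most $\frac52\eta nV$ in expectation. This proves (ii).

Finally, plans form a compact set on which $C$ and the success probability are continuous. The last claim follows from (i), and from (ii) with $\eta\to0$.
\end{proof}

The mechanism keeps two tasks apart. A citizen's declaration is used to test the others, so a tiny reward makes it honest. The payment for his own vote is concentrated on the event that a decoy voter is least able to bring about. Without deposits, a decoy voter receives the fraction $\lambda_i$ of what a real voter receives.

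\subsection{Unanimity defeats decoys}

An election system \textit{respects unanimity} if, for every nonempty $R$ with $\mu(R)>0$, an alternative wins with certainty whenever all real ballots are cast for it. Majority rule has this property under every sampling distribution and every disclosure policy.

\begin{theorem}[Unanimity defeats decoys]\label{thm:unanimity}
Suppose that $\cE$ respects unanimity, and let $\rho=\Pr(|R|\geq2)$. Then
\[
P_\rho(\cE,0)\leq V\,\E|R|.
\]
If in addition $\cE$ is anonymous and $\rho>0$, then $\lambda_i=0$ for all $i$, so that decoy rents vanish for every plan.
\end{theorem}

\begin{proof}
Let $U=\{i:\lambda_i=0\}$. Fix a profile $a$ and call $(R,y)$ \textit{possible} if $\mu(R)F(y\mid R,a)>0$. By~\eqref{eq:lambda}, a possible pair remains possible when a citizen outside $U$ is removed from $R$. This step can be repeated.

Let $\mu(R)>0$ and $|R|\geq2$. We claim that $R\cap U\neq\emptyset$. Otherwise, take distinct $i,j\in R$, a profile with $a_i=0$ and $a_j=1$, and a record $y$ such that $(R,y)$ is possible. Then both $(\{i\},y)$ and $(\{j\},y)$ are possible. Unanimity gives $\omega(y)=0$ and $\omega(y)=1$, a contradiction.

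Consider the plan that buys $Q=R\cap U$ and casts these ballots for $1$. If $|R|\geq2$ and $(R,y)$ is possible at the resulting profile, then so is $(Q,y)$. As $Q$ is nonempty and unanimous, $\omega(y)=1$. The plan thus succeeds with probability at least $\rho$. Each citizen has $\lambda_i=0$ or $z_i=0$, so all rents vanish and Theorem~\ref{thm:price} gives the bound. In an anonymous system all $\lambda_i$ are equal, and $\rho>0$ implies $U\neq\emptyset$.
\end{proof}

\subsection{The role of the assumptions}\label{subsec:assumptions}

The Devil's Wager asks more of its participants than the Devil's Menu does. They are bound before the lotteries are drawn, and they are paid after the election. Our attacks rely on such contracts. Our lower bounds also cover all narrower classes of mechanisms, including those in which a citizen may withdraw after seeing his price.

The prizes in~\eqref{eq:prize} can be enormous, because the event that determines $\lambda_i$ may be very unlikely. Theorem~\ref{thm:unanimity} and Proposition~\ref{prop:independent} below should be read with this in mind. The attack behind Theorem~\ref{thm:main} uses only a test that is passed at least half of the time. Section~\ref{sec:ext} gives two attacks whose realized expenditure is bounded.

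\section{Making Elections as Expensive as Possible}\label{sec:defense}

An authority could stop all vote buying by ignoring the ballots. We therefore require it to respect clear majorities of the population. Let $\gamma\in(0,1)$ and $\alpha\in(0,1/2)$. A system is \textit{$(\gamma,\alpha)$-accurate} if, at every profile $a\in\{0,1\}^N$ in which at least $(1+\gamma)n/2$ citizens vote for the same alternative, that alternative wins with probability at least $1-\alpha$. The probability is taken over the sample and the record.

For a positive integer $m<n$, let $\mathcal A(n,m,\gamma,\alpha)$ be the class of all $(\gamma,\alpha)$-accurate systems with $\E|R|\leq m$. They need not be anonymous or monotone. We write
\[
h=\left\lceil\frac{(1+\gamma)n}{2}\right\rceil,\qquad g=2h-n,\qquad\text{so that }\gamma n\leq g<\gamma n+2.
\]
Any system in the class can be attacked by brute force. With probability $\rho/(1-\alpha)$, the adversary buys $h$ ballots at a price just above $V$. When $\gamma$ and $\alpha$ are small, this costs about $\rho nV/2$.

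\subsection{The Quota Lottery}

The \textit{Quota Lottery} has two integer parameters, a cap $K\geq m$ and a quota $T$, with $w:=2T-K\geq1$.

\begin{enumerate}
\item Each citizen is selected independently with probability $\pi=m/n$. If more than $K$ are selected, the whole draw is repeated. The selected citizens receive the real ballots.

\item Let $k_b$ be the number of real ballots cast for alternative $b$, and let $\Delta_b=(T-k_b)^+$ be its shortfall from the quota. Alternative $b$ wins with probability
\begin{equation}\label{eq:quota}
\frac{\Delta_{1-b}}{\Delta_0+\Delta_1}.
\end{equation}

\item Only the winner is published.
\end{enumerate}
The denominator in~\eqref{eq:quota} is at least $2T-k_0-k_1\geq w$. An alternative that reaches the quota wins for sure. If neither does, each wins with a chance proportional to its rival's shortfall. The system escapes Theorem~\ref{thm:unanimity} because a unanimous sample of fewer than $T$ citizens may lose.

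\begin{proposition}\label{prop:defense}
Let $d\geq1$ be an integer, $K=m+2d$ and $T=\lfloor(1+\gamma)m/2\rfloor-d$. Suppose that $w\geq1$ and $\tau:=e^{-d^2/(3m)}\leq\alpha/2$, and put
\[
\theta=\frac1{w+1}+\frac{2\tau}{d}.
\]
Then the Quota Lottery $\cE$ belongs to $\mathcal A(n,m,\gamma,\alpha)$ and has $\lambda_i\geq1-\theta$ for all $i$. For all $\rho\geq\alpha$ and $L\geq0$,
\[
P_\rho(\cE,L)\geq n\left[(1-\theta)(1-\gamma)(\rho-\alpha)\frac V2-\theta L\right].
\]
\end{proposition}

\begin{proof}
The assumptions imply $d\leq m$, $\tau\leq1/4$ and $\theta\leq1$. We use the Chernoff bounds: a binomial variable $X$ with mean $\nu\leq m$ satisfies $\Pr(X\geq m+d)\leq\tau$ and $\Pr(X\leq\nu-d)\leq\tau$. In particular, a draw respects the cap with probability at least $1/2$, so conditioning on the cap at most doubles any probability. It also cannot raise the expected sample size. Hence $\E|R|\leq m$ and, by symmetry, $p_i\leq\pi$.

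We first check accuracy. Suppose that at least $(1+\gamma)n/2$ citizens vote for $b$. Before conditioning, $k_b$ is binomial with mean between $(1+\gamma)m/2$ and $m$. After conditioning, therefore, $\Pr(k_b<T)\leq2\tau\leq\alpha$. Outside this event $b$ wins for sure.

Next we bound $\lambda_i$. Let $B$ be binomial with parameters $n-1$ and $\pi$. Then
\[
\frac{p_i}{1-p_i}=\frac{\pi\Pr(B\leq K-1)}{(1-\pi)\Pr(B\leq K)}.
\]
Whenever $\Mre_i(S,y\mid a)>0$, we have $|S|\leq K-1$ and $\mu(S)/\mu(S\cup\{i\})=(1-\pi)/\pi$. Thus
\begin{equation}\label{eq:ratio}
\frac{\Mde_i(S,y\mid a)}{\Mre_i(S,y\mid a)}
=\left(1-\frac{\Pr(B=K)}{\Pr(B\leq K)}\right)\frac{F(y\mid S,a)}{F(y\mid S\cup\{i\},a)}.
\end{equation}
The probabilities $\Pr(B=j)$ are nonincreasing for $j\geq m$, so
\[
d\Pr(B=K)\leq\Pr(m+d\leq B<K)\leq\tau.
\]
Since $\Pr(B\leq K)\geq1/2$, the first factor in~\eqref{eq:ratio} is at least $1-2\tau/d$. Removing $i$ from the sample does not lower the numerator in~\eqref{eq:quota}. It raises the denominator, which is at least $w$, by at most one. The second factor is therefore at least $w/(w+1)$, and $\lambda_i\geq1-\theta$ follows.

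Finally, take a plan with success probability at least $\rho$. Alternative $1$ can win only if $k_0<T$, and $k_0\geq|R|-|Q|$. Moreover, $\Pr(|R|\leq m-d)\leq\alpha$. With probability at least $\rho-\alpha$ we therefore have
\[
|Q|>m-d-T\geq(1-\gamma)m/2.
\]
As $\E|Q|=\sum_ip_iz_i\leq\pi\sum_iz_i$, it follows that $\sum_iz_i\geq(1-\gamma)(\rho-\alpha)n/2$. Both $z_iV$ and $r_i$ are at least $(1-\theta)z_iV-\theta L$, and hence so is the $i$th term of $C(\varphi)$. Summing over $i$ and applying Theorem~\ref{thm:price} gives the bound.
\end{proof}

\subsection{An attack on every accurate system}

We now show that no system does much better. The \textit{influence} $\delta_i\geq0$ of citizen $i$ is the maximum of
\[
\Pr(1\text{ wins at }a'\mid i\in R)-\Pr(1\text{ wins at }a\mid i\in R)
\]
over all pairs $a,a'\in\{0,1\}^N$ that differ only in the vote of $i$.

\begin{lemma}\label{lem:influence}
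In every election system, $\lambda_i\leq1/(1+\delta_i)$. Hence $r_i\leq(z_iV-\delta_iL)^+$ for every plan.
\end{lemma}

\begin{proof}
Let $a,a'$ attain $\delta_i$. Sum~\eqref{eq:lambda} at $a'$ over all $(S,y)$ with $\omega(y)=1$, and at $a$ over all $(S,y)$ with $\omega(y)=0$. The left-hand sides add up to $1$, because $\Mde_i$ does not depend on the vote of $i$. The right-hand sides add up to $\lambda_i(1+\delta_i)$. This proves the first claim. It implies $\lambda_i(z_iV+L)-L\leq(z_iV-\delta_iL)/(1+\delta_i)$, which gives the second.
\end{proof}

The lemma describes a simple test. The adversary tosses a coin, casts $a'$ on heads and $a$ on tails, and lets $i$ pass if $1$ wins on heads or $0$ wins on tails. A decoy voter passes with probability $1/2$ and a real voter with probability $(1+\delta_i)/2$. If this test is used in the Devil's Wager, the proof of Theorem~\ref{thm:price}(ii) applies with $1/(1+\delta_i)$ in place of $\lambda_i$, and no prize exceeds $2n(V+L)/\eta$. This version suffices for the next result.

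\begin{proposition}\label{prop:attack}
Let $\cE\in\mathcal A(n,m,\gamma,\alpha)$ and $0<\rho\leq1-\alpha$. Put
\[
v=\frac{\rho V}{1-\alpha},\qquad \ell=\frac{(1-2\alpha)\,nL}{g\,m\,v}.
\]
Then
\[
P_\rho(\cE,L)\leq mv+nv\left(\tfrac12-\ell\right)^++\tfrac32\,gv.
\]
If $g<n/3$ and $\ell\geq n/(2(n-3g))$, then $P_\rho(\cE,L)\leq mv$.
\end{proposition}

\begin{proof}
We first show that most citizens have influence. Take any set $G$ of $g$ citizens, and let the other $2(n-h)$ citizens split their votes evenly. If $G$ votes for $0$, alternative $1$ wins with probability at most $\alpha$. If $G$ votes for $1$, it wins with probability at least $1-\alpha$. Switch the votes in $G$ one at a time. The switch of citizen $i$ changes the probability by at most $p_i\delta_i$, so $\sum_{i\in G}p_i\delta_i\geq1-2\alpha$. Since $G$ was arbitrary, more than $n-g$ citizens satisfy
\begin{equation}\label{eq:influential}
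p_i\delta_i\geq\frac{1-2\alpha}{g}.
\end{equation}

Next let $e_i=\min\{1,\delta_iL/v\}$ and $D=h-\sum_ie_i$. We claim that
\begin{equation}\label{eq:deficit}
P_\rho(\cE,L)\leq mv+vD^+.
\end{equation}
Choose $x_i\in[0,1]$ with $\sum_ix_i=h$, such that $x_i\geq e_i$ for all $i$ if $D\geq0$, and $x_i\leq e_i$ for all $i$ if $D<0$. The vertices of the polytope $\{x\in[0,1]^N:\sum_ix_i=h\}$ are the indicator vectors of the sets of size $h$. Hence there is a random set $H$ of exactly $h$ citizens, independent of $R$, with $\Pr(i\in H)=x_i$.

Consider the plan that, with probability $\rho/(1-\alpha)$, buys $R\cap H$ and casts these ballots for $1$, and otherwise buys nothing. By accuracy, it succeeds with probability at least $\rho$. It has $z_iV=x_iv$, so the real voters cost at most $mv$. By Lemma~\ref{lem:influence}, $r_i\leq v(x_i-e_i)^+$, and these bounds sum to $vD^+$. This proves~\eqref{eq:deficit}.

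It remains to bound $D$. If $\ell=0$, then $D=h=(n+g)/2$ and we are done. Otherwise put $c=\ell m/n$ and $s=\min\{\ell,1/2\}$. A citizen who satisfies~\eqref{eq:influential} has
\[
e_i\geq\min\left\{1,\frac{c}{p_i}\right\}\geq2s-\frac{s^2p_i}{c}.
\]
The last step uses $2s\leq1$ and $c/p_i+s^2p_i/c\geq2s$. We sum over these citizens and use $\sum_ip_i\leq m$ to obtain $\sum_ie_i\geq2sn-g-s^2n/\ell$. Therefore
\[
D\leq\frac{3g}{2}+
\begin{cases}
n\left(\frac12-\ell\right)&\text{if }\ell\leq\frac12,\\[1mm]
n\left(\frac1{4\ell}-\frac12\right)&\text{if }\ell>\frac12.
\end{cases}
\]
In both cases $D\leq\frac32g+n(\frac12-\ell)^+$. If $g<n/3$ and $\ell\geq n/(2(n-3g))$, the second case applies and gives $D\leq0$. Both claims now follow from~\eqref{eq:deficit}.
\end{proof}

\subsection{The highest price of an election}

The two bounds meet in large electorates. We consider sequences of parameters with
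\begin{equation}\label{eq:regime}
\frac mn\to0,\qquad\gamma\to0,\qquad\alpha\to0,\qquad\frac{\gamma^2m}{\ln(1/\alpha)}\to\infty.
\end{equation}
The last condition asks the sample to exceed the usual size of a poll, $\ln(1/\alpha)/\gamma^2$, by a factor that may grow arbitrarily slowly.

\begin{theorem}[The highest price of an election]\label{thm:main}
Fix $V>0$ and $\rho\in(0,1)$, and assume~\eqref{eq:regime}. Then, uniformly in $L\geq0$,
\[
\sup_{\cE\in\mathcal A(n,m,\gamma,\alpha)}P_\rho(\cE,L)
=n\left(\frac{\rho V}{2}-\frac{L}{\gamma m}\right)^++o(nV).
\]
A Quota Lottery that does not depend on $V$, $\rho$ or $L$ attains this value up to $o(nV)$. Moreover, for each fixed $\varepsilon>0$ and far enough along the sequence, $L\geq(1+\varepsilon)\rho\gamma mV/2$ implies $P_\rho(\cE,L)\leq mV$ for every $\cE\in\mathcal A(n,m,\gamma,\alpha)$.
\end{theorem}

\begin{proof}
Let $x=\gamma^2m/\ln(1/\alpha)$. By~\eqref{eq:regime}, $x$, $\gamma m$ and $\gamma n$ tend to infinity.

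For the lower bound, take $d=\lceil\gamma m\,x^{-1/4}\rceil$ in Proposition~\ref{prop:defense}. Then $d=o(\gamma m)$, so $w\geq\gamma m-4d-2=(1-o(1))\gamma m$. Also $\tau\leq\alpha^{\sqrt x/3}$. The assumptions of the proposition thus hold eventually. Once $\alpha\leq1/e$,
\[
\gamma m\cdot\frac{2\tau}{d}\leq2x^{1/4}e^{-\sqrt x/3}\longrightarrow0.
\]
Hence $\theta\leq(1+o(1))/(\gamma m)$. Uniformly in $L\leq\gamma mV$, the price of this Quota Lottery is at least $n(\rho V/2-L/(\gamma m))-o(nV)$. Prices are nonnegative by Theorem~\ref{thm:price}. This yields the positive part and also covers $L>\gamma mV$.

For the upper bound, apply Proposition~\ref{prop:attack}. We have $v\to\rho V$, $g=(1+o(1))\gamma n=o(n)$ and $v\ell=(1+o(1))L/(\gamma m)$, where the error terms do not depend on $L$ or $\cE$. Together with $m=o(n)$, this gives the bound uniformly in $L\leq\gamma mV$. For larger $L$ we eventually have $\ell>1/2$, and the bound is $o(nV)$.

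Finally, $L\geq(1+\varepsilon)\rho\gamma mV/2$ gives $\ell\geq(1+\varepsilon-o(1))/2$, whereas $n/(2(n-3g))\to1/2$. The second part of Proposition~\ref{prop:attack} then yields $P_\rho(\cE,L)\leq mv\leq mV$.
\end{proof}

The formula has a direct reading. In an accurate election, about $\gamma m$ real votes move the outcome from one alternative to the other. A typical real ballot must therefore have influence at least about $1/(\gamma m)$. By staking $L$ on that influence, a real voter earns $L/(\gamma m)$ more than a decoy voter would. The adversary can pay this amount to real voters alone, and she must pay the rest of the bribe to everybody. The Quota Lottery is optimal because it reveals essentially no more about a ballot than this unavoidable influence.

\subsection{Why the cap matters}

If the sample size is fixed, then $\mu(S)=0$ whenever $\mu(S\cup\{i\})>0$, so $\lambda_i=0$. This is the weakness that the Devil's Menu exploits. The obvious repair is to select citizens independently and add noise to the count. That repair is not optimal either.

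\begin{proposition}\label{prop:independent}
Let $\cE$ be anonymous and $(\gamma,\alpha)$-accurate, and let each citizen be a real voter independently with probability $\pi=m/n\leq1/2$. If
\[
L\geq\frac{2g\pi V}{\ln(1/(2\alpha))},
\]
then decoy rents vanish for every plan, and $P_\rho(\cE,L)\leq mV$ for all $\rho\leq1-\alpha$.
\end{proposition}

\begin{proof}
Let $\lambda$ be the common protection level. We may assume $\lambda>0$. By independence, \eqref{eq:lambda} reads $F(y\mid S,a)\geq\lambda F(y\mid S\cup\{i\},a)$.

Take a set $G$ of $g$ citizens. Let $a$ and $a'$ be profiles that agree and split evenly outside $G$, with $G$ voting for $0$ in $a$ and for $1$ in $a'$. Draw two samples $R$ and $R'$, each with distribution $\mu$, as follows. They coincide outside $G$. Independently, each member of $G$ belongs only to $R$ with probability $\pi$, only to $R'$ with probability $\pi$, and otherwise to neither. Let $J$ be the number of citizens in exactly one sample, so that $\E J=2g\pi$.

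Let $a''$ agree with $a$ on $R$ and with $a'$ on $R'$, and let $q$ be the probability that $1$ wins at $(R\cup R',a'')$. Removing ballots one at a time shows that $1$ wins at $(R,a)$ with probability at least $\lambda^Jq$, and that $0$ wins at $(R',a')$ with probability at least $\lambda^J(1-q)$. Accuracy and Jensen's inequality give $2\alpha\geq\E\lambda^J\geq\lambda^{2g\pi}$. Hence
\[
\frac{1-\lambda}{\lambda}\geq\ln\frac1\lambda\geq\frac{\ln(1/(2\alpha))}{2g\pi}\geq\frac VL,
\]
so all rents in~\eqref{eq:cost} vanish. The plan that buys all real ballots and casts them for $1$ gives the bound on the price.
\end{proof}

Under~\eqref{eq:regime}, this deposit is of order $\gamma mV/\ln(1/\alpha)$. At such deposits the Quota Lottery still costs asymptotically as much as brute force.\footnote{The proof of Proposition~\ref{prop:independent} is a packing argument in the sense of \cite{hardt}. \cite{hillebrand} use such arguments to bound the margins that differentially private voting rules can decide.} The proof merges two samples with opposite clear majorities. The cap rules out the merged sample, since two alternatives can never both reach the quota.

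\section{Extensions and Applications}\label{sec:ext}

So far, the adversary has cared about her expected expenditure. We now give two attacks that control what she actually spends. Both use only the identity of the winner. We then return to the market for lemons.

\subsection{A simple attack on majority rule}

Suppose that $1$ wins exactly when more real ballots are cast for $1$ than for $0$. For $0<\varepsilon<V$, consider the following mechanism.
\begin{enumerate}
\item Each citizen applies for slot $s_1$, applies for slot $s_2$, or abstains. Applicants for $s_2$ sell their ballots for $2\varepsilon$. The $k$ applicants for $s_1$ receive $\varepsilon$.
\item If anybody abstains, the applicants for $s_1$ keep their ballots. Otherwise they hand them over. The adversary then draws one of them uniformly, if there is any, casts his ballot for $1$, and casts no other ballot. He receives $kV$ if $1$ wins.
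\end{enumerate}

\begin{proposition}\label{prop:majority}
Under this majority rule, for every $R$, slot $s_1$ is strictly dominant for real voters and slot $s_2$ is strictly dominant for decoy voters. If $R\neq\emptyset$, the adversary then wins with certainty and spends at most $|R|V+2\varepsilon n$. No deposits are needed.
\end{proposition}

\begin{proof}
A real voter in $s_1$ either keeps his vote, or gives it up and receives $kV$ with probability $1/k$. His payoff is $\varepsilon$ in both cases, against $2\varepsilon-V$ in $s_2$ and $0$ from abstaining. A decoy voter in $s_1$ never receives $kV$, because no real ballot is cast when he is drawn. He obtains $\varepsilon$ there, $2\varepsilon$ in $s_2$ and $0$ from abstaining. Under these dominant choices, $k=|R|$ and the one ballot cast is real.
\end{proof}

The adversary needs no information about the number of real ballots. On the other hand, a single abstention cancels the attack.

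\subsection{A self-financing wager}

Now let $\cE$ be anonymous, with $|R|\leq K$ always. Let it also be \textit{monotone}: switching a vote from $0$ to $1$ never lowers the probability that $1$ wins. Write $f_R(u)$ for this probability when each ballot in $R$ is cast independently, for $1$ with probability $u$ and for $0$ otherwise. Call $R$ \textit{$\gamma$-responsive} if
\[
f_R\!\left(\tfrac{1+\gamma}2\right)-f_R\!\left(\tfrac{1-\gamma}2\right)\geq\tfrac12 .
\]
Suppose that a decoy voter assigns probability at most $\beta<1$ to the sample not being $\gamma$-responsive. Fix $\eta\in(0,1)$ and $0<\varepsilon<(1-\beta)V$, and put
\[
Z=2\ln\frac{1+\gamma}{1-\gamma},\qquad L_0=\frac{ZKV}{\eta}.
\]
For small $\gamma$ we have $Z\approx4\gamma$. The \textit{Devil's Pool} proceeds as follows.\footnote{Correlating an output with randomly biased inputs is the idea behind the fingerprinting codes of \cite{tardos}; the real voters play the role of his pirates. Charging each citizen's winnings to the others follows \cite{agv}.}

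\begin{enumerate}
\item Each citizen applies for slot $s_1$, applies for slot $s_2$, or abstains. Applicants for $s_2$ sell their ballots for $\beta V+2\varepsilon$, and these ballots are cast for $0$. The $k$ applicants for $s_1$ receive $\varepsilon$.

\item If $k>K$, the applicants for $s_1$ keep their ballots and the mechanism ends. Otherwise each sells his ballot for an additional $V$.

\item With probability $1-\eta$, the adversary casts these $k$ ballots for $1$. With probability $\eta$, she holds a bet. She draws $u\in[\frac{1-\gamma}2,\frac{1+\gamma}2]$ with density $1/(Zu(1-u))$ and casts each of them independently, for $1$ with probability $u$ and for $0$ otherwise. If $k\geq2$, applicant $i$ receives the additional transfer
\[
L_0\,(2\omega-1)(a_i-\bar a_{-i}),
\]
where $\omega$ is the winner and $\bar a_{-i}$ is the average vote cast with the other $k-1$ ballots.
\end{enumerate}

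\begin{theorem}[The Devil's Pool]\label{thm:pool}
Under the assumptions of this subsection, let $L\geq L_0$. After two rounds of deleting strictly dominated choices, all real voters apply for $s_1$ and all decoy voters for $s_2$. The adversary then casts all real ballots for $1$ with probability at least $1-\eta$, and in every realization she spends at most
\[
|R|V+n(\beta V+2\varepsilon).
\]
However the citizens behave, she never spends more than $KV+n(\beta V+2\varepsilon)$.
\end{theorem}

\begin{proof}
The transfers of the bet are at least $-L_0$ and sum to zero. This gives feasibility and the last claim. It also gives the first bound on spending once we have shown that citizens separate.

Fix $R$ and all choices, with $2\leq k\leq K$. For an applicant $j$ for $s_1$, let $c_j=\E[(2\omega-1)(a_j-u)]$, conditional on a bet being held. The expected winnings of applicant $i$ are
\begin{equation}\label{eq:bet}
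\eta L_0\left(c_i-\frac1{k-1}\sum_{j\neq i}c_j\right).
\end{equation}
Given $u$, let $I_j(u)$ be the increase in the probability that $1$ wins when $a_j$ is switched from $0$ to $1$. Conditioning on $a_j$ gives $\E[(2\omega-1)(a_j-u)\mid u]=2u(1-u)I_j(u)$, and so
\[
c_j=\frac2Z\int_{(1-\gamma)/2}^{(1+\gamma)/2}I_j(u)\,du.
\]
Thus $c_j=0$ for decoy applicants. By anonymity and monotonicity, all real applicants have the same value $c_j\geq0$. It follows that~\eqref{eq:bet} is nonnegative for a real voter and nonpositive for a decoy voter.

A real voter therefore obtains at least $\varepsilon$ in $s_1$, and this also holds if $k=1$ or $k>K$. He obtains $\beta V+2\varepsilon-V<\varepsilon$ in $s_2$ and $0$ from abstaining. After the first round, all real voters apply for $s_1$.

Now suppose that a decoy voter applies for $s_1$. If $k>K$, he obtains $\varepsilon$. If $k\leq K$ and $R$ is $\gamma$-responsive, then $R\neq\emptyset$ and $k\geq2$. The chain rule gives $\sum_{j\in R}I_j(u)=f_R'(u)$, so $\sum_{j\in R}c_j\geq1/Z$. By~\eqref{eq:bet}, he obtains at most $\varepsilon+V-KV/(k-1)<\varepsilon$. In the remaining case, which has probability at most $\beta$, he obtains at most $\varepsilon+V$. Whatever the other decoy voters do, $s_1$ thus yields at most $\varepsilon+\beta V$. Slot $s_2$ is strictly better than this and than abstention.
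\end{proof}

Accuracy makes $\beta$ small. Suppose that the system also belongs to $\mathcal A(n,m,\gamma,\alpha)$, with $\gamma<1/2$. If all citizens vote for $b$ independently with probability $\frac12+\gamma$, Hoeffding's inequality shows that $b$ loses with probability at most $\alpha+e^{-\gamma^2n/2}$. Markov's inequality, applied to $1-f_R(\frac12+\gamma)+f_R(\frac12-\gamma)$, then allows us to run the Pool with $2\gamma$ in place of $\gamma$ and
\[
\beta=\frac{4\,(\alpha+e^{-\gamma^2n/2})}{1-m/n},
\]
provided that this number is below one. Under~\eqref{eq:regime}, with $K=O(m)$ and fixed $\eta$, deposits of order $\gamma mV$ thus suffice to buy all real ballots with a hard budget of $o(nV)$. This order of deposits is necessary, since the Quota Lottery of Theorem~\ref{thm:main} is anonymous and monotone and has $K=O(m)$.

\subsection{The market for lemons}

If only one record is possible, the model describes a buyer who faces $n$ sellers. Those in $R$ own good cars, which they value at $V$, and the others own lemons, which they value at $0$. Suppose that $\mu$ is symmetric, with $p_i=p$ and $f(k)=\Pr(|R|=k)$. Then~\eqref{eq:lambda} gives
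\[
\lambda=\frac{p}{1-p}\;\min_{\substack{0\leq k<n\\ f(k+1)>0}}\frac{(n-k)f(k)}{(k+1)f(k+1)}.
\]
By Theorem~\ref{thm:price}, without deposits the least expected cost of acquiring all good cars, with probability arbitrarily close to one, is $nV(p+(1-p)\lambda)$. Independent qualities give $\lambda=1$, so lemons fetch the price of good cars, as in \cite{akerlof}. A known number of good cars gives $\lambda=0$, as in \cite{gmt17}. The formula covers all symmetric cases in between.

\section{Conclusion}\label{sec:conclusion}

Whether decoy ballots work depends on the counting rule as much as on the sampling. In our model they fail under any rule that respects unanimous samples, as long as there are always at least two real ballots. Under the Quota Lottery, in large electorates and without deposits, they force the adversary to pay the cost of brute force. Deposits erode the best attainable protection at a linear rate and remove it at about $\rho\gamma mV/2$. An authority that expects citizens to be able to post $L$ must therefore choose $m$ large relative to $L/(\gamma V)$, however many decoys it issues.

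Several questions remain. Citizens may be risk-averse, differ in their valuations, or already support the adversary. For a hard budget we have found the order of the critical deposit among anonymous and monotone systems with $O(m)$ real ballots, but not its constant. Finally, Theorem~\ref{thm:main} does not cover samples within a constant factor of $\ln(1/\alpha)/\gamma^2$, where another system may be optimal.

\end{document}
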